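# One coin flip suffices: a short proof that 2-wise independent shuffling has linear I/O cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Afshani et al. (2026) proved that, with a tall cache, $O(N/B)$ I/Os suffice to shuffle $N$ elements with exact 2-wise independence or with almost $k$-wise independence. They use two algorithms with unrelated analyses. We obtain both results from one algorithm: shuffle the blocks and their contents, transpose unless a biased coin says not to, and shuffle again. Exact 2-wise independence reduces to the identity $(1-p)\cdot\frac{p}{1-p}=p$, and almost $k$-wise independence then follows from a union bound. The proof is self-contained, works for every $N$, and lowers the $k$-wise error from $4k^2B^2/N$ to $2k^2B/N$.

## 1. Introduction

Consider minimizing an average $F=\frac1N\sum_{i=1}^N f_i$ of smooth functions on $\mathbb R^d$. RANDOMSHUFFLE divides $T$ gradient steps into $\ell=T/N$ epochs. In each epoch it draws a uniform permutation $\sigma$ of $[N]$ and performs
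$$x_t=x_{t-1}-\gamma\nabla f_{\sigma(t)}(x_{t-1}),\qquad t=1,\dots,N.$$
For strongly convex $F$ and enough epochs, its squared error is $\widetilde O(1/T^2)$, whereas SGD with replacement achieves only order $1/T$ (Gürbüzbalaban et al., 2021; HaoChen & Sra, 2019).

The price is data movement. In the *I/O model* (Aggarwal & Vitter, 1988), one I/O transfers a block of $B$ words between slow memory and a fast memory of $M$ words. A scan costs $O(N/B)$ I/Os, and a uniform shuffle in general costs more. Afshani et al. (2026) observed that these convergence bounds depend on $\sigma$ only through its action on pairs. Their main theorem on shuffling has two parts, both under the tall-cache assumption $M=\Omega(B^2)$. In $O(N/B)$ I/Os one can generate

1. an exactly 2-wise independent permutation, for prime $N$ (their Theorem 3.1);
2. an almost $k$-wise independent permutation with total error $4k^2B^2/N$ (their Theorem 4.3).

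The first proof implements a random affine map over a finite field. It covers the array greedily with two-dimensional progressions and bounds their overlaps. The second proof follows $k$ elements through two rounds of transposition, excludes two bad events, and counts the ways to reach given targets. This suggests the following question:

> *Can one elementary argument give both guarantees?*

**Our contribution.** We show that it can. After the blocks and their contents are shuffled, the distribution of a pair depends only on whether its two elements share a block. Thus 2-wise independence amounts to getting a single probability right, and one coin flip does that.

- **Exact 2-wise permutations.** Algorithm 1 is exactly 2-wise independent for every $N$ and uses $O(N/B)$ I/Os in the worst case (Theorem 3.1). No finite field or covering is involved. The I/O bound is immediate because the algorithm consists of scans and block swaps.
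- **Almost $k$-wise permutations.** The same output is almost $k$-wise independent with total error $2k^2B/N$, simultaneously for all $k$ (Theorem 4.1). This is deduced from the statement about pairs.

These two theorems are the whole proof of the main result. Two supplements are not needed for it: Section 5 derives the SGD rates directly, and Appendix A gives short proofs for the two original algorithms, left unchanged.

Section 2 contains definitions and related work, Sections 3 and 4 contain the proof, and Section 6 concludes.

## 2. Preliminaries

We assume $N\ge\max\{B,2\}$. As in Afshani et al. (2026), algorithms may draw uniform integers from a given range. We allow $O(B^2)$ words of fast memory. This covers any $M=\Omega(B^2)$: run the algorithm with a smaller logical block size $B'=\Theta(B)$, which changes the I/O cost by a constant factor and only improves our error bound.

### 2.1. $k$-wise independence

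Pairs and tuples are always ordered and have distinct entries. A permutation $\pi$ moves the element in cell $i$ to cell $\pi(i)$, and it acts on tuples entrywise.

**Definition 2.1.** A random permutation $\pi$ of $[N]$ is *almost $k$-wise independent with total error $\epsilon$* if, for every $k$-tuple $S$, the distribution of $\pi(S)$ is within $\ell_1$ distance $\epsilon$ of the uniform distribution on $k$-tuples. It is *$k$-wise independent* if this holds with $\epsilon=0$.

### 2.2. Related Work

**Permutations.** The closest work is Afshani et al. (2026). Our two primitives, block shuffling and $B\times B$ transposition, are taken from their IO SHUFFLE. Alternating row and column shuffles were studied earlier by Håstad (2006). Skipping an operation with a tuned probability to obtain exact uniformity is familiar from shuffling by lazy swaps (Angel & Holroyd, 2018), including its version for pairs (Janzer et al., 2022). Passing from pairs to $k$-tuples by excluding collisions is an idea of Naor & Reingold (1999). What we add is the observation that a single lazy matrix transposition between two block shuffles is exactly 2-wise independent.

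**Gradient Descent.** The second-order expansion in Section 5 comes from Gürbüzbalaban et al. (2021) and HaoChen & Sra (2019). Comparing the mean epoch with full-gradient dynamics is in the spirit of Smith et al. (2021). The insight that pairs suffice belongs to Afshani et al. (2026). Sharper rates are known for uniform permutations; see, for example, Li (2026).

## 3. I/O-efficient exact 2-wise permutations

Let $N_0$ be the largest multiple of $B^2$ that is at most $N$. We use two operations on the first $N_0$ cells.

- A *block shuffle* permutes the blocks uniformly at random, and independently permutes the contents of each block uniformly at random.
- The *transposition* $\tau$ divides the blocks into consecutive groups of $B$, views each group as a $B\times B$ matrix whose rows are the blocks, and transposes each matrix.

---

**Algorithm 1** LAZYTRANSPOSE (Lines 1–3 are skipped if $N_0=0$)

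1. Apply a block shuffle.
2. With probability $p=\frac{B-1}{N_0-1}$ do nothing; otherwise apply $\tau$.
3. Apply a block shuffle.
4. For $t=N_0+1,\dots,N$, swap cell $t$ with a uniformly random cell of $[t]$.

---

All random choices are independent. Line 4 is the end of an ordinary Fisher–Yates shuffle, and it only serves to insert the leftover elements.

**Theorem 3.1.** *If $M=\Omega(B^2)$, Algorithm 1 generates a 2-wise independent permutation using $O(N/B)$ I/Os in the worst case.*

*Proof. Lines 1–3.* Call a pair of cells in $[N_0]$ *close* if they lie in the same block, and *far* otherwise. Exactly a fraction $p$ of all pairs are close. A block shuffle sends a close pair to a uniformly random close pair, and a far pair to a uniformly random far pair. Because of Line 3, it therefore suffices to show that every pair is close after Line 2 with probability exactly $p$.

The map $\tau$ turns rows into columns, so it sends every close pair to a far pair. It is also its own inverse, so the far pairs that it makes close are precisely the images of the close pairs. These form a fraction $p/(1-p)$ of the far pairs. Hence:

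- A pair that starts close is close after Line 2 exactly when $\tau$ is skipped. This has probability $p$.
- A pair that starts far is a uniform far pair after Line 1. It is close after Line 2 with probability $(1-p)\cdot\frac{p}{1-p}=p$.

So the permutation $\pi_0$ produced by Lines 1–3 is 2-wise independent on $[N_0]$.

*Line 4.* Let $\rho$ be the permutation performed by Line 4, and let $u$ be an independent uniform permutation of $[N_0]$. Both $u$ and $\pi_0$ fix the cells beyond $N_0$. If the first $t-1$ elements are in uniformly random order, then the swap for $t$ puts the first $t$ in uniformly random order. Thus $\rho u$ is a uniform permutation of $[N]$. For any pair $S$ in $[N]$, the images $\pi_0(S)$ and $u(S)$ have the same distribution. Hence $\rho\pi_0(S)$ is distributed as $\rho u(S)$, which is uniform.

*Cost.* A block shuffle is a Fisher–Yates shuffle of whole blocks, at $O(1)$ I/Os per block, followed by a scan. The transposition is a scan that holds $B$ blocks at a time. Line 4 makes fewer than $B^2$ swaps. Draw them in advance, collect the affected cells in one scan, perform the swaps in fast memory, and write the cells back in another scan. $\square$

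Line 4 replaces padding to a prime, which can lose exactness when the dummy elements are deleted. For example, when $N=4$, the 20 equally likely affine permutations modulo 5 cannot be distributed evenly over 12 pairs of positions.

## 4. I/O-efficient almost $k$-wise permutations

Call a $k$-tuple in $[N_0]$ *spread* if its cells lie in $k$ different blocks, and let $Z$ be the number of spread $k$-tuples. A block shuffle treats all spread tuples alike, so we only need to know that a tuple is likely to become spread.

**Lemma 4.1.** *Let $\pi$ be a random permutation of $[N_0]$ whose last step is an independent block shuffle. Suppose that it makes each pair close with probability at most $q$, where $q\ge p$. Then $\pi$ is almost $k$-wise independent with total error $k^2q$.*

*Proof.* Put $\delta=\binom k2q$. We may assume $\delta<1$, since $\ell_1$ distances between distributions are at most 2. By a union bound, $\pi(S)$ is spread with probability at least $1-\delta$. The final block shuffle makes all spread tuples equally likely, so
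$$\Pr[\pi(S)=I]\ge(1-\delta)/Z\qquad\text{for every spread } I.\tag{1}$$
A uniform $k$-tuple also satisfies (1), by the same union bound. The two distributions therefore share mass at least $1-\delta$, and their $\ell_1$ distance is at most $2\delta\le k^2q$. $\square$

**Theorem 4.1.** *For every $k\le N$, Algorithm 1 generates an almost $k$-wise independent permutation with total error $2k^2B/N$.*

*Proof.* If $N_0=0$, the output is uniform. Otherwise $N_0\ge N/2$, so $p\le B/N_0\le 2B/N$. Let $\pi_0,\rho,u$ be as in the proof of Theorem 3.1, and let $S$ be a $k$-tuple. Apply Lemma 4.1 with $q=p$ to the entries of $S$ that lie in $[N_0]$. It shows that the distributions of $\pi_0(S)$ and $u(S)$ are within distance $k^2p$. Applying the independent permutation $\rho$ to both cannot increase this distance, and $\rho u(S)$ is uniform. $\square$

This completes the proof of the main result.

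## 5. SGD convergence with 2-wise permutations

Theorem 6.1 of Afshani et al. (2026) transfers the results of Gürbüzbalaban et al. (2021) and HaoChen & Sra (2019) to 2-wise permutations by inspecting their proofs. For completeness, we prove directly the two rates that Afshani et al. tabulate for those papers. We do not revisit the further results of those papers, such as almost-sure limits of averaged iterates.

We make the usual assumptions. All iterates lie in the ball $\mathcal W$ of radius $D$ around the minimizer $x^*$. On $\mathcal W$, the function $F$ is $\mu$-strongly convex, $\|\nabla f_i\|\le G$, $\|\nabla^2f_i\|\le L$, and each $\nabla^2 f_i$ is $L_H$-Lipschitz. Implied constants depend only on these parameters and on the constant $c$ below.

Suppose that the order in each epoch is 2-wise independent given the past. Running Algorithm 1 before each epoch ensures this, because 2-wise independence is preserved by inversion and by composition with a fixed permutation.

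**Theorem 5.1.** *(a) For a constant step size $\gamma$ with $\eta:=\gamma N\le1/L$,*
$$\mathbb E\|x_T-x^*\|^2\le D^2\exp(-\mu\gamma T)+O(\gamma^2+\eta^3).$$
*In particular, if $c\ge2$ and $\ell\ge c(L/\mu)\log T$, then $\gamma=\frac{c\log T}{\mu T}$ gives the rate $\widetilde O\big(\frac1{N^2\ell^2}+\frac1{\ell^3}\big)$.*

*(b) With step size $\frac{c}{\mu Nj}$ in epoch $j$, where $c>1$, we have $\|x_T-x^*\|^2=O(1/\ell^2)$.*

*Proof.* Consider an epoch with $\eta\le1/L$ that starts at $x$ and ends at $x^+$, and condition on the past. Let $r=\|x-x^*\|$, and let $y$ be the result of $N$ gradient steps on $F$ from $x$ with the same step size. The map $z\mapsto z-\gamma\nabla F(z)$ fixes $x^*$ and has Jacobian of norm at most $1-\gamma\mu$ on $\mathcal W$. So these steps stay in $\mathcal W$, and $\|y-x^*\|\le\theta r$ with $\theta=\exp(-\mu\eta)$.

Write $g_i=\nabla f_i(x)$ and $H_i=\nabla^2f_i(x)$, with averages $g$ and $H$. Within the epoch, $\|x_t-x\|\le G\eta$, and hence $x_t=x-\gamma\sum_{s\le t}g_{\sigma(s)}+O(\eta^2)$. Substituting this into the Taylor expansion of each gradient gives
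$$x^+=x-\eta g+\gamma^2\sum_{s<t}H_{\sigma(t)}g_{\sigma(s)}+O(\eta^3).$$
The same calculation with every $f_i$ replaced by $F$ gives
$$y=x-\eta g+\gamma^2\tbinom N2Hg+O(\eta^3).$$
By 2-wise independence, $\mathbb E[H_{\sigma(t)}g_{\sigma(s)}]$ is the average of $H_ig_{i'}$ over $i\ne i'$. This is within $2LG/N$ of the average over all $i,i'$, which is $Hg$. Therefore
$$\|x^+-y\|=O(\eta^2),\qquad \|\mathbb Ex^+-y\|\le\beta,\tag{2}$$
where $\beta=O(\eta\gamma+\eta^3)$ does not depend on $x$.

For (a), split the error into squared bias and variance, and use convexity of the square:
$$\mathbb E\|x^+-x^*\|^2\le(\theta r+\beta)^2+O(\eta^4)\le\theta r^2+\frac{\beta^2}{1-\theta}+O(\eta^4).$$
Iterating over $\ell$ epochs gives the bound $\theta^\ell D^2+\beta^2/(1-\theta)^2+O(\eta^4)/(1-\theta)$. Since $\mu\eta\le1$, we have $1-\theta\ge\mu\eta/2$, and (a) follows.

For (b), let $r_j$ be the distance to $x^*$ at the start of epoch $j$. For $j\ge cL/\mu$, the first bound in (2) gives $r_{j+1}\le\exp(-c/j)\,r_j+O(j^{-2})$. Hence $(j+1)^cr_{j+1}\le j^cr_j+O(j^{c-2})$, and summing yields $r_{\ell+1}=O(1/\ell)$. $\square$

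## 6. Conclusion and Future Work

Block shuffles reduce 2-wise independence to the probability that a pair shares a block. A lazy transposition sets that probability exactly, and a union bound extends the guarantee to $k$-tuples. Like IO SHUFFLE, Algorithm 1 uses far more randomness than an affine map, which needs only two random integers. When that matters, Appendix A provides a shorter analysis of the affine algorithm. It would be interesting to know whether a similar mixture gives exact $k$-wise independence for $k\ge3$ in $O(N/B)$ I/Os.

## A. Short proofs for the original algorithms

Afshani et al. (2026) state their theorems for two specific algorithms. We prove those literal statements here.

### A.1. GEN-2-WISE-IND-PERM

For prime $N$, this algorithm draws $a\ne0$ and $b$ uniformly from $\mathbb Z_N$ and implements the map $i\mapsto ai+b$. Let $Q=\{a^{-1}v+w:|v|,|w|<B\}\subseteq\mathbb Z_N$. The algorithm scans the output. Whenever it finds an empty cell, with preimage $i$, it copies all input cells in $i+Q$ to their destinations.

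**Proposition A.1.** *This algorithm is 2-wise independent and uses $O(N/B)$ I/Os.*

*Proof.* Exactly one choice of $(a,b)$ maps a given pair to another given pair, which proves independence.

For the cost we use the packing argument of Ruzsa (1999). Let $P=\{a^{-1}v+w:0\le v,w<B\}$. Then $Q=P-P$, and four translates of $P$ cover $Q$. Each chosen $i$ lies outside $i'+Q$ for every earlier choice $i'$, so the sets $i+P$ are disjoint. Hence there are at most $N/|P|\le4N/|Q|$ copy operations. Both $i+Q$ and its image $ai+b+aQ$ are unions of cyclic intervals of length $B$, so each meets $O(|Q|/B)$ blocks. Since $|Q|<4B^2$, a copy operation fits in fast memory and costs $O(|Q|/B)$ I/Os. $\square$

### A.2. IO SHUFFLE

This algorithm works on complete groups of $B$ blocks, so we take $N=N_0$. Its output is $h_3\tau h_2\tau h_1$, where the $h_i$ are independent block shuffles. The following strengthens both Theorem 4.3 of Afshani et al. and the pointwise bound in their Theorem 4.1.

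**Proposition A.2.** *IO SHUFFLE is almost $k$-wise independent with total error $k^2B/N$. If $k^2B<N$, it sends any $k$-tuple $S$ to any $k$-tuple $I$ with probability at least*
$$\frac{1-k^2B/N}{N(N-B)\cdots(N-(k-1)B)}.$$

*Proof.* A product of two independent block shuffles is a block shuffle. So the output is distributed as $\pi_2\pi_1$, where $\pi_1,\pi_2$ are independent copies of $h_2\tau h_1$. By the count in Theorem 3.1, $\pi_1$ makes each pair close with probability at most $q=\frac p{1-p}=\frac{B-1}{N-B}\le\frac BN$. Lemma 4.1 bounds the error of $\pi_1$ by $k^2B/N$, and applying $\pi_2$ cannot increase it.

For the second claim we use the standard midpoint argument for random walks (cf. Aldous & Diaconis, 1987). Since $\tau^{-1}=\tau$, the permutation $\pi_2^{-1}$ is distributed as $\pi_1$. By (1), with $\delta=\binom k2q$,
$$\Pr[\pi_2\pi_1(S)=I]\ge\sum_{J\text{ spread}}\Pr[\pi_1(S)=J]\,\Pr[\pi_2^{-1}(I)=J]\ge\frac{(1-\delta)^2}{Z}.$$
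Finally, $(1-\delta)^2\ge1-k^2B/N$ and $Z=N(N-B)\cdots(N-(k-1)B)$. $\square$
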